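# Directed Regression over Many Periods: The Price of Missing Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When regression coefficients guide a sequence of decisions, they also determine the states at which those decisions are made. We establish how much imperfect features then cost. We consider episodic problems with bounded total cost, decision costs with a known quadratic term, and transition probabilities affine in the decision. Candidate policies are linear in $K$ coefficients, and constraints bind neither these policies nor the optimal one. Let $\epsilon^2$ be the smallest expected total squared decision error that one coefficient vector guarantees on the states visited by every candidate policy.

We give an algorithm that attains excess loss $O(K^2)\epsilon^2+\delta$ from $\tilde O(K^4/\delta^2)$ episodes, regardless of the horizon and the number of states. For fixed $\delta$ and any $\alpha\ge2400$, it attains $\alpha\epsilon^2+\delta$ from $\alpha^{O(1+K/\sqrt\alpha)}$ episodes. Conversely, for a small constant $\delta$ and a horizon of order $K^2\alpha^2$, every algorithm needs $e^{K/(8\sqrt\alpha)}$ episodes, up to polynomial factors. The best factor available from polynomially many episodes is therefore $K^2$, up to logarithms. We also show that, unless NP = RP, no polynomial-time algorithm learns a near-optimal policy from episodes, even when $\epsilon=0$.

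## 1 Introduction

Reinforcement learning algorithms commonly fit a linear combination of features to a value function and act greedily with respect to the fit. The features are rarely perfect, and coefficients that predict values well need not produce good decisions.

Kao, Van Roy, and Yan [12] studied this difficulty for a single decision with a quadratic objective. Ordinary least squares (OLS) uses data efficiently but is biased by missing features. Empirical optimization (EO) removes the bias at the expense of variance. Their algorithm, directed regression, combines the two. They closed by asking how the idea extends to many periods.

With one period, EO approaches the best available coefficients from a modest amount of data, however poor the features are. With many periods, each coefficient vector leads to different states. It is then unclear how closely the quality of the features can be matched, or how much data this takes.

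In this paper, we answer these questions for the multi-period version of their model, under the assumption that constraints on decisions do not bind. We measure the features by the decision error $\epsilon^2$ described in the abstract, and we seek excess loss at most $\alpha\epsilon^2+\delta$. Up to polynomial factors and a factor of $\log\alpha$ in the exponent, the number of episodes required in the worst case over horizons is
$$\exp\big(\Theta(K/\sqrt\alpha)\big).$$
This holds for small constant $\delta$ and for $\alpha$ above a constant. A constant factor thus costs exponentially many episodes, while a factor of order $K^2$ costs polynomially many. The algorithm that traces this tradeoff needs no accurate value function, no simulator, and no exploratory data distribution.

We establish two further limits. First, replacing $\epsilon^2$ by the loss of the best candidate policy makes every polynomial factor exponentially expensive. Second, learning from episodes is NP-hard even with perfect features, although in one period OLS and EO are both convex problems.

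## 2 Linear Regression for Sequential Decision-Making

An episode starts at a state drawn from a fixed distribution and lasts at most $H$ periods. The state includes the period index. The state space is finite, but its size will play no role.

At a nonterminal state $s$, we select a decision $u$ from a convex set $U(s)\subseteq\Re^L$ with nonempty interior. The expected cost is
$$c(s)+g(s)^\top u+u^\top G_1(s)u,$$
where $G_1(s)$ is symmetric and positive definite. The system moves to the $m$th of $M$ successor states with probability
$$p_m(s)+\big(G_2(s)^\top u\big)_m.$$
Both $L$ and $M$ may depend on $s$. Terminal states carry a terminal cost. We write $\|u\|_s^2=u^\top G_1(s)u$.

Let $V^*$ be the optimal cost-to-go, and let $y\in\Re^M$ list its values at the successors of $s$. Up to a term that does not depend on $u$, the cost of selecting $u$ and then acting optimally is
$$g^\top u+u^\top G_1u+u^\top G_2y. \tag{1}$$
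When $g=0$, this is the loss of [12], with successor values as the response variables.

We consider candidate policies
$$u_r(s)=\psi_0(s)+\psi(s)r,\qquad r\in\Theta,$$
where $\Theta\subset\Re^K$ is compact. The main instance arises from $K$ value features. If $x_k\in\Re^M$ lists the $k$th feature at the successors of $s$, the greedy decision is
$$u_r(s)=-\tfrac12G_1^{-1}\Big(g+G_2\sum_{k=1}^Kr_kx_k\Big). \tag{2}$$
Our upper bound allows any $\psi_0$ and $\psi$. Our lower bounds use policies of the form (2).

We make three assumptions throughout.

- **A1.** At every state, the unconstrained minimizer $u^*(s)$ of (1) lies in $U(s)$.
- **A2.** At every state, $u_r(s)\in U(s)$ for all $r\in\Theta$.
- **A3.** Costs are scaled so that the realized total cost of an episode always lies in $[-1,1]$, and $\sum_t\|u_r(s_t)-u_{r'}(s_t)\|_{s_t}^2\le1$ along every path, for all $r,r'\in\Theta$.

The learner knows $\Theta$. In each episode it observes the total cost, together with $\psi_0$, $\psi$, and $G_1$ at the visited states.

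Let $J(\pi)$ be the expected total cost of a policy $\pi$, and let $J^*$ be its minimum over all policies. By A1, a decision $u$ raises (1) above its minimum by exactly $\|u-u^*(s)\|_s^2$. Summing over periods gives the excess loss
$$\mathcal E(\pi)=J(\pi)-J^*=\mathrm E_\pi\sum_t\|u_t-u^*(s_t)\|_{s_t}^2. \tag{3}$$
This is the standard performance difference identity [9, 16]. For the policy $u_r$, we write $J(r)$, $\mathcal E(r)$, and $\mathrm E_r$.

**Example 1.** *A subscription service tracks its number of subscribers in each of $L$ classes. At most one subscriber arrives or leaves per period. Spending $\gamma_lu_l^2$ on advertising attracts a subscriber of class $l$ with probability $u_l$. Revenues and departure rates are unknown functions of the entire state. Assumption A1 holds if an additional subscriber never hurts and advertising is expensive enough that the optimal arrival probabilities are feasible. A value feature affects decisions through the amount by which it changes when one subscriber is added.*

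## 3 Algorithm

Suppose we run the policy $u_{r_i}$ for $m$ episodes. Let $\hat J_i$ be the average total cost, and let
$$\hat d_i(r)=\text{the average over these episodes of }\ \sum_t\|u_r(s_t)-u_{r_i}(s_t)\|_{s_t}^2.$$
This is a quadratic function of $r$ that the learner can compute. If $u_r$ were optimal, (3) would give
$$\hat J_i\approx J^*+\hat d_i(r).$$
Each policy we try thus supplies one observation for a regression with unknowns $r$ and $J^*$. Missing features make this regression inexact, and they do so more for poor policies than for good ones. We therefore control its *relative* error.

Given a tolerance $\eta\in(0,1)$ and integers $n$ and $m$, the algorithm repeats the following steps for $i=1,\dots,n$.

1. Select $(r_i,\nu_i)\in\Theta\times[-1,1]$ to minimize $\nu$ subject to
$$\big|\hat J_l-\nu-\hat d_l(r)\big|\le\eta\,(\hat J_l-\nu)\qquad\text{for all }l<i. \tag{4}$$
Stop if no pair is feasible.
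2. Run $u_{r_i}$ for $m$ episodes and compute $\hat J_i$ and $\hat d_i$.

It returns the coefficient vector $r_i$ with the smallest $\hat J_i$.

The tolerance plays a role like that of the mixing weight in directed regression. A small $\eta$ trusts the features, as OLS does, and rules out many coefficient vectors with each trial. A large $\eta$ relies more on direct measurement of performance, as EO does. The algorithm does not need to know how good the features are.

Several ingredients come from earlier work. Murphy [16] estimates treatment policies by regressing outcomes on sums of per-period regrets. Optimistic elimination with a volumetric analysis is due to Jiang et al. [8]. Our potential function follows Khachiyan [13], and we raise matrix entries to a power as Alon [1] and Barvinok [2] do.

The closest guarantees concern perfect features. If $V^*$ is exactly linear in the features and (2) is used, the optimal state-action values are linear in $(1,r,rr^\top)$. Polynomial sample bounds then follow from the linear $Q^*/V^*$ model of Du et al. [3]. Foster et al. [6] treat exactly linear KL-regularized values when the simulator can be reset.

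For imperfect features, it is known that linear bandit algorithms with polynomial budgets must amplify the approximation error by about $\sqrt K$ [4, 15, 18]. Related bounds for reinforcement learning are of first order in that error, and they require the features to approximate the values of all policies or all Bellman backups [15, 20]. Without additional structure, even a class that contains the optimal policy can require exponentially many episodes [4, 7].

Work on decision-focused learning, such as [5, 14], mostly concerns a single period. Kao and Van Roy [11] apply directed regression to time series models used for control. We know of no earlier bounds, upper or lower, on the tradeoff studied here.

## 4 Theoretical Analysis

In this section, we define a measure of feature quality and determine how closely it can be matched. Proofs appear in the appendix.

### 4.1 Decision Error

We define the decision error of the features by
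$$\epsilon^2=\min_{r^\circ\in\Theta}\ \max_{r\in\Theta}\ \mathrm E_r\sum_t\|u_{r^\circ}(s_t)-u^*(s_t)\|_{s_t}^2. \tag{5}$$
Errors in predicted values contribute nothing unless they change decisions. By (3), $\min_r\mathcal E(r)\le\epsilon^2$. The two quantities are equal when $H=1$, so $\epsilon^2$ extends the benchmark that EO attains in one period.

Suppose that policies are given by (2), and that some $r^\circ\in\Theta$ approximates $V^*$ to within $\xi$ at every state. Then
$$\epsilon^2\le\kappa H\xi^2,\qquad\text{where }\ \kappa=\max_s\max_{\|y\|_\infty\le1}\tfrac14\big\|G_1^{-1/2}G_2y\big\|^2.$$
A bound proportional to $\epsilon^2$ is therefore of second order in the value error.

### 4.2 The Tradeoff

Our first theorem gives a family of guarantees, indexed by an integer $p$.

**Theorem 1.** *Let $p\ge1$ be an integer and $\delta,\beta\in(0,1)$. Set*
$$D=\binom{K+1+2p}{2p},\qquad \eta=(5D)^{-1/(2p)},\qquad \alpha_p=\frac{16}{\eta^2},$$
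$$n=1+\Big\lfloor D\log_2\big(5D^2(12/\delta)^{2p}\big)\Big\rfloor,\qquad m=\Big\lceil\frac{72\alpha_p}{\delta^2}\ln\frac{4n}\beta\Big\rceil.$$
*Then $\alpha_p\le600(1+K/p)^2$. Under A1–A3, the algorithm uses at most $nm$ episodes and, with probability at least $1-\beta$, returns $\hat r$ with*
$$\mathcal E(\hat r)\le\alpha_p\epsilon^2+\delta.$$

Taking $p=1$ gives a factor of $O(K^2)$ from $\tilde O(K^4/\delta^2)$ episodes. For a target factor $\alpha\ge2400$, take $p=\lceil49K/\sqrt\alpha\rceil$. Then $\alpha_p\le\alpha$ and $D\le\alpha^p$. For fixed $\delta$ and $\beta$, the number of episodes is $\alpha^{O(1+K/\sqrt\alpha)}$. None of these bounds depends on $H$, $L$, $M$, or the number of states.

The next theorem shows that this tradeoff cannot be substantially improved, even by a more powerful learner. A *query algorithm* knows everything about the problem except the terminal costs. It may evaluate the terminal cost exactly at any $N$ terminal states, chosen adaptively, and it may return any policy. Such an algorithm can simulate an episode with one query.

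**Theorem 2.** *For every $K\ge2$ and $\alpha\ge1$, there is a horizon $H=O(K^2\alpha^2)$ with the following properties. Consider all problems with this horizon that satisfy A1–A3 and have policies of the form (2).*

*(a) If a query algorithm attains excess loss at most $\alpha\epsilon^2+1/200$ with probability at least $1/2$ on each such problem, then*
$$N+2\ge\frac1{6H}\exp\Big(\frac K{8\sqrt\alpha}\Big).$$

*(b) If it attains excess loss at most $\alpha\min_r\mathcal E(r)+1/200$ with probability at least $1/2$ on each such problem, then*
$$N+2\ge\frac1{6H}\exp\Big(\frac K8\Big).$$

By part (a), a number of episodes polynomial in $K$ and $H$ forces any horizon-independent factor to be $\Omega(K^2/\log^2K)$. Part (b) explains the maximum in (5). Features that are accurate only along the trajectories of the best candidate policy do not suffice.

### 4.3 Computation

Step 1 of the algorithm is a nonconvex problem in $K+1$ variables. Our last theorem shows that some difficulty of this kind is unavoidable.

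**Theorem 3.** *Consider problems that satisfy A1–A3, have policies of the form (2), and have $V^*$ exactly equal to a combination of the features with coefficients in $\Theta$. Suppose an algorithm learns from episodes and, on every such problem, returns a policy with excess loss at most $\delta$ with probability at least $1/2$. Suppose also that the algorithm and its policy run in time polynomial in $K$, $H$, $1/\delta$, and the description length of the data at a state. Then NP = RP.*

These problems have $\epsilon=0$, so the conclusion applies to every factor $\alpha$. Kane et al. [10] proved a related hardness result for linear value functions with finitely many actions. In Theorem 3, each step of dynamic programming is a strictly convex quadratic minimization with inactive constraints, and the optimal decision is linear in the unknown coefficients.

### 4.4 Interpretation

The following intuition explains the factor $K^2$. Suppose the optimal coefficients point in an unknown direction $w$, and we try a direction $v$. Typically $v^\top w$ is of order $K^{-1/2}$. If the resulting cost varied linearly with $v^\top w$, missing features would need size $\epsilon\approx K^{-1/2}$ to conceal the signal. This would suggest a factor of $K$.

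Over many periods, however, a policy can carry the system to states at which its own direction no longer affects decisions. Its excess loss is then proportional to $1-(v^\top w)^2$. The signal has order $1/K$, and missing features of size $\epsilon\approx1/K$ conceal it. The learner suffers a constant loss while $\epsilon^2\approx1/K^2$. Theorem 1 shows that no dynamics can do appreciably more harm.

## 5 Extensions

The proof of Theorem 1 uses the dynamics only through (3). It applies to any model in which that identity, A2, and A3 hold, with integrals in place of sums if time is continuous.

A factor of $\log\alpha$ separates the exponents in Theorems 1 and 2. A similar gap appears in bounds on the rank of perturbed identity matrices [1], and we have not closed it. Our hard problems also have long horizons, and short horizons may permit a better tradeoff.

We have not treated binding constraints or nonquadratic costs. In those cases the regression in Section 3 is no longer quadratic in the coefficients. It would also be useful to identify natural dynamics for which the guarantee of Theorem 1 can be attained in polynomial time.

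## Appendix

We begin with a lemma on nearly triangular matrices.

**Lemma 1.** *Let $Z$ be an $n\times n$ matrix of rank at most $D$. Suppose that $Z_{ii}=1$ and $|Z_{li}|\le B$ for all $l,i$, and that $Z_{li}^2\le1/(5D)$ whenever $l<i$. Then $n\le D\log_2(5D^2B^2)$.*

*Proof.* Let $d$ be the rank, and select $d$ rows that span the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $Z_{li}=a_l^\top b_i$ for vectors in $\Re^d$ with $\|a_l\|^2\le d$ and $\|b_i\|^2\le dB^2$. Define
$$\Lambda_0=\frac{I}{5DdB^2},\qquad \Lambda_i=\frac{d\Lambda_{i-1}+a_ia_i^\top}{d+1}.$$
The matrix $\Lambda_{i-1}$ is a convex combination of $\Lambda_0$ and the matrices $a_la_l^\top$ with $l<i$. Therefore $b_i^\top\Lambda_{i-1}b_i\le1/(5D)$. Since $a_i^\top b_i=1$, the Cauchy–Schwarz inequality gives $a_i^\top\Lambda_{i-1}^{-1}a_i\ge5D\ge5d$. It follows that
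$$\frac{\det\Lambda_i}{\det\Lambda_{i-1}}=\Big(\frac d{d+1}\Big)^d\Big(1+\frac{a_i^\top\Lambda_{i-1}^{-1}a_i}d\Big)\ge\frac6e>2.$$
Also $\operatorname{tr}\Lambda_n\le d$, so $\det\Lambda_n\le1$. Thus $2^n\le(5DdB^2)^d\le(5D^2B^2)^D$. $\square$

### Proof of Theorem 1

Since $K+1\le2K$,
$$D\le\Big(\frac{e(K+1+2p)}{2p}\Big)^{2p}\le\big(e(1+K/p)\big)^{2p}.$$
Hence $\alpha_p=16(5D)^{1/p}\le80e^2(1+K/p)^2\le600(1+K/p)^2$.

Let $r^\circ$ attain (5). Set $\zeta=\eta\delta/24$, $\mathcal E_i=\mathcal E(r_i)$, and
$$d_i=\mathrm E_{r_i}\sum_t\|u_{r^\circ}(s_t)-u_{r_i}(s_t)\|_{s_t}^2.$$
We have $m\ge2\zeta^{-2}\ln(4n/\beta)$. Apply Hoeffding's inequality conditionally on the past in each round. With probability at least $1-\beta$, every executed round satisfies
$$|\hat J_i-J(r_i)|\le\zeta,\qquad|\hat d_i(r^\circ)-d_i|\le\zeta.$$
We work on this event. If some executed round has $\mathcal E_i\le\alpha_p\epsilon^2+\delta/2$, the output has excess loss at most $\alpha_p\epsilon^2+\delta/2+2\zeta$, which suffices. Suppose instead that every executed round has $\mathcal E_i>\alpha_p\epsilon^2+\delta/2$.

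We first show that $(r^\circ,J^*)$ remains feasible. The triangle inequality, with (3) and (5), gives $|\sqrt{\mathcal E_i}-\sqrt{d_i}|\le\epsilon$. Our supposition gives $\epsilon\le\eta\sqrt{\mathcal E_i}/4$. Therefore
$$|\mathcal E_i-d_i|\le2\epsilon\sqrt{\mathcal E_i}+\epsilon^2\le\tfrac34\eta\mathcal E_i.$$
Since $\eta\mathcal E_i/4\ge3\zeta$,
$$|\hat J_i-J^*-\hat d_i(r^\circ)|\le\tfrac34\eta\mathcal E_i+2\zeta\le\eta(\mathcal E_i-\zeta)\le\eta(\hat J_i-J^*).$$
So the algorithm executes all $n$ rounds. Its feasible sets are nested, and hence
$$\nu_1\le\dots\le\nu_n\le J^*,\qquad \hat J_i-\nu_i\ge\mathcal E_i-\zeta\ge\delta/4.$$

Now define the polynomials
$$P_l(r,\nu)=\frac{\hat J_l-\nu-\hat d_l(r)}{\hat J_l-\nu_l},$$
and let $Z_{li}=P_l(r_i,\nu_i)^p$. This matrix has four properties.

- Each $P_l^p$ has degree at most $2p$ in $K+1$ variables, so $Z$ has rank at most $D$.
- Since $\hat d_i(r_i)=0$, we have $Z_{ii}=1$.
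- By A3, the numerator of $P_l$ has magnitude at most $3$ on $\Theta\times[-1,1]$, so $|Z_{li}|\le(12/\delta)^p$.
- For $l<i$, constraint (4) and $\nu_l\le\nu_i$ give $|P_l(r_i,\nu_i)|\le\eta$, so $Z_{li}^2\le1/(5D)$.

Lemma 1 now contradicts the choice of $n$. $\square$

### Proof of Theorem 2

We construct the problems in unscaled units and rescale at the end. Let $\tau\in(0,1/2]$, to be chosen later, and set
$$T=\lceil1536K\alpha\rceil^2,\quad \theta=T^{-1/2},\quad \Delta=6K\sqrt T,\quad T'=16\Delta,\quad H=T+T'.$$
Then $\Delta/T\le1/(256\alpha)$. Let $d=K-1$ and $b=2d/\sin\theta$, so that $b\le3d\sqrt T\le\Delta/2$.

*Step 1: dynamics and features.* The state records all moves made so far. During the first $T$ periods, a unit vector $v\in\Re^K$ moves from a fixed starting point $v_1$. For each $v$, fix an orthonormal basis $e_1,\dots,e_d$ of $v^\perp$. The decision $u$ lies in the unit ball of $\Re^d$ and costs $\|u\|^2$. The next position is
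$$v_j^\pm=v\cos\theta\pm e_j\sin\theta\qquad\text{with probability }\frac{1\pm u_j}{2d}.$$

During the last $T'$ periods, the position is frozen. In the $t$th of these periods, a decision $u\in[-1,1]$ costs $u^2$ and produces a sign $\chi_t=\pm1$ with probability $(1\pm u)/2$.

The value features are the $K$ coordinates of $-bv$, and $\Theta$ is the unit ball. In the first phase,
$$\mathrm E_u[v']=v\cos\theta+\frac2b\sum_ju_je_j, \tag{6}$$
so the greedy decision has components $e_j^\top r$. In the second phase, the greedy decision is zero. Thus A2 holds.

The terminal costs will depend on hidden parameters $w\in\{\pm K^{-1/2}\}^K$ and $\sigma\in\{\pm1\}^{T'}$.

*Step 2: the intended value function.* Define $F$ on $[-1,1]$ by $F(0)=0$ and
$$F'(z)=\frac1{2\sqrt{1-\min(z^2,\tau^2)}}.$$
Then $F'$ is $1$-Lipschitz, $0\le F'-1/2\le\tau^2/2$, and $|F|\le1$. The quantity $F'(z)^2(1-z^2)$ always lies in $[0,1/4]$, and it equals $1/4$ when $|z|\le\tau$.

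Let $W(v)=-bF(v^\top w)$ and $z=v^\top w$. The minimizer of $\|u\|^2+\mathrm E_uW(v')$ has components
$$u^w_j=\frac{F(w^\top v_j^+)-F(w^\top v_j^-)}{2\sin\theta}=F'(z_j)\,e_j^\top w, \tag{7}$$
for some $z_j$ with $|z_j-z|\le\theta$. In particular, $\|u^w\|<1$.

Let $\bar F$ be the average of the $2d$ numbers $F(w^\top v_j^\pm)$, and define
$$k(v)=W(v)-\min_u\big\{\|u\|^2+\mathrm E_uW(v')\big\}=\|u^w\|^2+b\big(\bar F-F(z)\big).$$
The numbers $w^\top v_j^\pm$ lie within $\theta$ of $z$ and have average $z\cos\theta$. Taylor's theorem therefore gives $|\bar F-F(z)|\le\theta^2$. Since $\sum_j(e_j^\top w)^2=1-z^2$, equation (7) shows that $\|u^w\|^2$ is within $2\theta$ of $F'(z)^2(1-z^2)$. Hence
$$\big|k(v)-F'(z)^2(1-z^2)\big|\le2\theta+3d\theta\le3K\theta.$$

For a path of the first phase, set
$$\Gamma=\sum_{t=1}^Tk(v_t)+W(v_{T+1}).$$
Call the path *ordinary* if $|v_t^\top w|\le\tau$ for all $t\le T$. Because $3K\theta T+b\le\Delta$,
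$$-\Delta\le\Gamma\le T/4+\Delta\ \text{ on all paths},\qquad|\Gamma-T/4|\le\Delta\ \text{ on ordinary paths}. \tag{8}$$

In the next step we arrange that $V^*=\Gamma$ at the end of the first phase. Backward induction then gives $V^*=\sum_{t'<t}k(v_{t'})+W(v_t)$ in period $t\le T$. The optimal decision is (7), and $J^*=W(v_1)\le\Delta$.

*Step 3: terminal costs.* After a path that is not ordinary, let the terminal cost be $\Gamma$. The optimal second-phase decisions are then zero.

After an ordinary path, let $S=\sum_t\sigma_t\chi_t$, and let the terminal cost be
$$T/4+\Delta-(S-h)_+,$$
with a threshold $h$ that depends on the first-phase path.

To select $h$, let $\omega(h)$ be the optimal second-phase cost when the terminal cost is $-(S-h)_+$. In that problem, the cost-to-go is $1$-Lipschitz in the partial sum, by backward induction. The unconstrained optimal decisions therefore have magnitude at most $1/2$.

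The function $\omega$ is continuous, and $\omega(T')=0$. The decisions $u_t=\sigma_t/2$ and Jensen's inequality give
$$\omega(T'/8)\le T'/4-(T'/2-T'/8)=-2\Delta.$$
By (8), there is an $h\in[T'/8,T']$ with $\omega(h)=\Gamma-T/4-\Delta$. With this choice, $V^*=\Gamma$ at the end of the first phase, and A1 holds at every state.

*Step 4: quality of the features.* Take $r^\circ=w/2$. By (7), its squared decision error in a first-phase period is at most $\tau^4(1-z^2)/4$. In a second-phase period, the error is at most $1/4$. Therefore
$$\epsilon^2\le T\tau^4/4+4\Delta. \tag{9}$$

Under the policy $u_{w/2}$, write $z_t=v_t^\top w$. Equation (6) gives $\mathrm E[z_{t+1}\mid v_t]=z_t\cos\theta+(1-z_t^2)/b$. Summing over $t$ yields
$$\mathrm E\sum_{t\le T}(1-z_t^2)\le b\,(2+T\theta^2/2)\le2\Delta.$$
By (3),
$$\mathcal E(w/2)\le\tau^4\Delta/2+4\Delta\le5\Delta. \tag{10}$$

*Step 5: what an algorithm can learn.* Draw $w$ and $\sigma$ uniformly and independently. Call a terminal state *informative* if its path is not ordinary or if $S>T'/8$. Every other terminal state has cost $T/4+\Delta$. By Hoeffding's inequality, a fixed terminal state is informative with probability at most
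$$2Te^{-K\tau^2/2}+e^{-T'/128}\le\rho,\qquad\text{where }\rho=3Te^{-K\tau^2/2}.$$

Fix the algorithm's random choices, and run it with every query answered by $T/4+\Delta$. This produces at most $N$ queries and a policy $\pi$, none of which depends on $(w,\sigma)$. With probability at least $1-N\rho$, no query is informative, and the actual run also returns $\pi$.

The distribution of paths under $\pi$ does not depend on $(w,\sigma)$. By Markov's inequality, with probability at least $1-2\rho$ over $w$, the policy $\pi$ follows an ordinary path with probability at least $1/2$. In that case (8) gives
$$\mathcal E(\pi)\ge\mathrm E_\pi\Gamma-J^*\ge T/8-2\Delta\ge T/16.$$
Now average over the algorithm's random choices. An algorithm that attains excess loss below $T/16$ with probability at least $1/2$ for every $(w,\sigma)$ must have $(N+2)\rho\ge1/2$. That is,
$$N+2\ge\frac{e^{K\tau^2/2}}{6T}\ge\frac{e^{K\tau^2/2}}{6H}. \tag{11}$$

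*Step 6: scaling.* Total costs lie in $[-T,2T]$, and $\sum_t\|u_r-u_{r'}\|^2\le4T$. Dividing all costs and features by $4T$ leaves the policies unchanged and ensures A3. The threshold $T/16$ becomes $1/64$.

For part (a), take $\tau^2=1/(4\sqrt\alpha)$. After scaling, (9) gives $\epsilon^2\le\tau^4/16+\Delta/T\le1/(128\alpha)$. Hence $\alpha\epsilon^2+1/200<1/64$, and (11) applies.

For part (b), take $\tau=1/2$. After scaling, (10) gives $\min_r\mathcal E(r)\le5/(1024\alpha)$. Hence $\alpha\min_r\mathcal E(r)+1/200<1/64$, and (11) applies again. $\square$

### Proof of Theorem 3

We reduce from 3-SAT. The encoding uses a signed version of the locally consistent marginals of Sherali and Adams [17]. Random early termination hides the final period, as in the construction of Wang, Wang, and Kakade [19].

*Step 1: encoding.* Fix a formula with at least four variables. A *cell* is a pair $(S,a)$, where $S$ is a set of four variables and $a\in\{0,1\}^S$ satisfies every clause contained in $S$. We may assume that each $S$ has a cell, since otherwise the formula is unsatisfiable.

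Let $K$ be the number of cells. It is polynomially related to the number of variables. Let $\mathcal P$ be the affine space of vectors $\mu\in\Re^K$ such that

- the entries belonging to each $S$ sum to one, and
- the marginal on any one or two variables is the same for every $S$ that contains them.

Negative entries are allowed. Suppose the formula is satisfiable. Fix a satisfying assignment, and let $y\in\mathcal P\cap\{0,1\}^K$ indicate its cells.

*Step 2: decoding.* Suppose $\mu\in\mathcal P$ and $\tau\ge0$, and suppose each $S$ has at most one cell whose entry exceeds $\tau$. Let $\mu_{\max}$ be the largest entry. We claim that if $\mu_{\max}>77\tau$, a satisfying assignment can be computed in polynomial time.

Let $(S^*,a^*)$ attain the maximum. For each other cell $a$ of $S^*$, let $j(a)\le3$ count its agreements with $a^*$. There are at most $15$ such cells, and each has entry at most $\tau$. Therefore
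$$\sum_{i\in S^*}\mu(X_i=a_i^*)=4\mu_{\max}+3(1-\mu_{\max})-\sum_{a\ne a^*}\big(3-j(a)\big)\mu(S^*,a)\ge\mu_{\max}-45\tau>32\tau.$$
So some $i\in S^*$ has $\mu(X_i=a_i^*)>8\tau$. Set $x_i=a_i^*$. For each $l\ne i$, select a value $x_l$ with $\mu(X_i=x_i,X_l=x_l)>4\tau$.

Given a clause, take a set $S$ that contains its variables and $i$. For each $l\in S\setminus\{i\}$, this pair marginal is a sum of at most four entries belonging to $S$. One of these exceeds $\tau$, so it is the unique such entry for $S$. Its cell therefore agrees with $x$ on all of $S$, and $x$ satisfies the clause. This proves the claim.

If instead $\mu_{\max}\le77\tau$, the unit sums imply
$$\|\mu\|_\infty\le15\mu_{\max}\le1155\tau,\qquad\tau\ge\mu_{\max}/77\ge1/1232. \tag{12}$$

*Step 3: a linear program at each position.* Set
$$q=(40000K)^{-2},\qquad H=K/q,\qquad\gamma=\frac{4q}{1-q},\qquad c_0=\frac1{2464}.$$
A *position* is a vector $v\in(\mathbb Z/H)^K$ with $\|v\|\le2\sqrt H$. Here $\mathbb Z/H$ denotes the integer multiples of $1/H$. Every position satisfies
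$$\gamma\|v\|_1\le16q\sqrt{KH}\le1/2310.$$

For each pair $e=\{k,k'\}$ of distinct cells with the same $S$, select $f_e\in(\mathbb Z/H)^K$ supported on $e$, with
$$\|f_e\|_\infty=1,\qquad|f_e^\top v|\le\|v\|/H.$$
Such a vector is obtained by rounding $(v_{k'},-v_k)/\max(|v_k|,|v_{k'}|)$, or by taking $(1,0)$ if both coordinates vanish. Let $g_e$ be the entrywise square of $f_e$. Since $y_ky_{k'}=0$, we have $(f_e^\top y)^2=g_e^\top y$.

Consider the linear program
$$o(v)=\inf\big\{\tau-\gamma v^\top\mu\ :\ \mu\in\mathcal P,\ \tau\ge0,\ g_e^\top\mu\le\tau\text{ for all }e\big\}.$$
It does not involve $y$. The point $(\mu,\tau)=(y,1)$ is feasible, so $o(v)\le2$.

At a feasible point, no two cells of the same $S$ can both have entries above $\tau$. If also $\mu_{\max}\le77\tau$, then (12) shows that the objective is at least $\tau/2\ge c_0$. Call $v$ *revealing* if $o(v)<c_0$. At a revealing position, linear programming and Step 2 produce a satisfying assignment in polynomial time.

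At any other position, duality provides weights $\lambda_e\ge0$ with $\sum_e\lambda_e\le1$ such that $\sum_e\lambda_eg_e^\top\mu-\gamma v^\top\mu$ has infimum $o(v)$ over $\mathcal P$. We compute these weights with a fixed deterministic polynomial-time algorithm. An affine function that is bounded below on an affine space is constant on it. Hence
$$\sum_e\lambda_e(f_e^\top y)^2-\gamma v^\top y=o(v). \tag{13}$$

*Step 4: the decision problem.* The state consists of the period and a position, initially $v=0$. If the position is revealing, or the period is $H+1$, the episode ends with terminal cost $-v^\top y$.

Otherwise there is one decision variable $u_e\in[-1,1]$ for each $e$ with $\lambda_e>0$. The cost is
$$(1-q)\Big(\sum_e\lambda_eu_e^2+\frac{o(v)}4\Big).$$
The position moves to $v\pm f_e$ with probability $(1-q)\lambda_e(1\pm u_e)/2$. With probability $q$, the episode ends in an exit state of zero cost. With the remaining probability, the position stays at $v$. Each move increases $\|v\|^2$ by at most $2\|v\|/H+2\le4$, so every reachable vector is a position.

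We claim that $V^*=-v^\top y$. If this holds in the next period, the cost-to-go of a decision $u$ is
$$(1-q)\Big(\sum_e\lambda_e\big(u_e^2-u_ef_e^\top y\big)+\frac{o(v)}4-v^\top y\Big).$$
Its unconstrained minimizer is $u_e=f_e^\top y/2\in[-1/2,1/2]$. By (13), the minimum equals
$$-(1-q)(1+\gamma/4)\,v^\top y=-v^\top y.$$
This proves the claim and A1, and it shows that $J^*=0$.

Take the value features to be $-v$, with value zero at the exit state, and let $\Theta=[0,1]^K$. Then $V^*$ is represented exactly by $r=y$. The greedy decisions $f_e^\top r/2$ satisfy A2. Terminal costs have magnitude at most $2\sqrt{KH}\le2H$, and running costs lie in $[0,3/2]$. Dividing costs and features by $4H$ therefore ensures A3.

*Step 5: the reduction.* We may assume that the initial position is not revealing. In unscaled units, every policy then pays at least $c_0/8$ in the first period, and only terminal costs can be negative. A policy with unscaled excess loss at most $c_0/16$ must therefore reach a revealing position or period $H+1$ with probability at least $c_0/(32H)$.

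Under any policy, period $H+1$ is reached with probability at most $(1-q)^H\le e^{-K}$. For large $K$, such a policy thus reaches a revealing position with probability at least $c_0/(64H)$.

Now run the supposed learning algorithm on the scaled problem with $\delta=c_0/(64H)$. All transitions, features, and running costs are computable in polynomial time from the formula alone. We can therefore simulate episodes without knowing $y$ until a terminal cost $-v^\top y$ is needed. There are three cases.

- If this happens at a revealing position, we obtain a satisfying assignment.
- If it happens at any other position, the period is $H+1$ and we stop. Over polynomially many episodes, this has probability $o(1)$.
- If it never happens, the algorithm returns a policy. We run that policy for $64H/c_0$ more episodes and look for a revealing position.

For a satisfiable formula, this procedure finds a satisfying assignment with probability at least $(1-1/e)/2-o(1)$. On an arbitrary formula, we impose the polynomial time limit and accept only after verifying an assignment. Hence 3-SAT is in RP. $\square$
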